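# Implicit Bias of Policy Gradient in Neural Policies: Depth and the End of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient learns only from the actions it tries. With a tabular softmax policy it nevertheless needs no exploration bonus: REINFORCE converges almost surely to an optimal policy, for any constant learning rate. This paper settles whether that guarantee survives when the table is replaced by a neural network that expresses the same policies. It does not, and depth decides how it fails. Consider linear or ReLU networks of any width on any bandit with at least three arms and distinct positive mean rewards. The probability of converging to the optimum, known to be one at depth one, is *zero* at depth two and *strictly between zero and one* at every greater depth. From depth three on, REINFORCE can stop exploring after finitely many episodes. As a result, for any homogeneous architecture of such depth, a task whose horizon is logarithmic in the inverse learning rate remains unsolved forever with high probability. Exact gradients do not restore the guarantee: on one fixed task, gradient flow over a randomly initialized two-layer ReLU network fails with probability tending to one as the width grows.

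## 1 Introduction

A reinforcement learning agent generates its own training data. As it improves it becomes more deterministic, and so it sees less of the behavior it has not yet adopted. Practical methods counter this with entropy bonuses or diverse initial states. Surprisingly, for tabular softmax policies no such device is needed in the limit. REINFORCE (Williams, 1992) converges almost surely to an optimal policy in bandits (Mei et al., 2023; 2024) and in finite-horizon Markov decision processes (Robertson et al., 2025). The reason is that it tries every action infinitely often.

These guarantees concern a table of logits, whereas policies used in practice are neural networks. A policy class with limited expressiveness can have bad local optima, so the interesting case is a network that can represent any table. Existing analyses of this case build exploration in through regularization or coverage assumptions (see Section 2). This leaves the following question.

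> ***Does policy gradient still explore enough to find an optimal policy when the table of logits is replaced by a neural network?***

Our focus on exploration is motivated by Razin et al. (2024), who studied extrapolation in linear quadratic control. They pool the states encountered over *all* iterations of training, and observe that the controller is trained only along those states. In their setting, optimization shuts off its own exploration, so what was missed early is never learned. In a similar spirit, for softmax policies we count the exploratory episodes in an entire infinite run, and ask whether the implicit bias of the network makes the count finite.

Our analysis answers the question in the negative, in three parts.

- **Depth three or more.** The expected count is $O(1/\eta)$, where $\eta$ is the learning rate, for every homogeneous architecture that initially favors a mediocre action. A better reward hidden $O(\log(1/\eta))$ steps away is then, with high probability, never observed (Theorem 1).
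- **Depth two.** The count is always infinite, but the policy never settles on the optimum. On every bandit with at least three arms, positive mean rewards and a unique best arm, convergence to that arm has probability zero. This holds for every width and every initialization (Theorem 2).
- **Exact gradients.** A fixed task with 41 states, which the tabular policy solves, defeats wide two-layer ReLU networks with high probability, even with unlimited training time (Theorem 3).

The depth-two argument may be useful elsewhere. It shows that sampling noise keeps turning the direction of the weights by a non-vanishing angle, however rare the noisy steps become.

**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 states the results with proof sketches. Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related Work

For tabular softmax policies and exact gradients, Agarwal et al. (2021) proved global convergence under a full-support initial distribution. Liu et al. (2024) extended this to every constant learning rate. Laroche & Tachet des Combes (2021) identified infinite total update weight at each state as the condition for optimality. The strongest guarantees we know for sampled gradients are those of Mei et al. (2023; 2024) and Robertson et al. (2025), described above. All of these results are tabular.

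Beyond tables, Lin et al. (2025) give conditions and counterexamples for fixed linear features, and Shang et al. (2026) study how imperfect rewards interact with such features. Guarantees for richer classes use entropy regularization or assumptions on state coverage (Wang et al., 2020; Agazzi & Lu, 2021; Chen et al., 2026). Schaul et al. (2019) describe plateaus caused by interference between states that share parameters, and Huang et al. (2026) study loss of coverage in post-training. Theorem 3 proves that interference can be permanent, at arbitrarily large width and from a typical initialization.

Closest to our work is the theory of committal behavior (Chung et al., 2021; Mei et al., 2021). It shows that aggressive updates, such as natural policy gradient, can play a suboptimal arm forever, whereas vanilla tabular updates cannot. We use its device of following the run in which one arm is always played. Its sufficient condition for failure asks the probability of deviating to decay as $t^{-\alpha}$ with $\alpha>1$. For homogeneous networks of depth $L$, Lyu & Li (2020) showed that the supervised training loss decays as $1/(t(\log t)^{2-2/L})$. This rate does not meet that condition, yet it is summable exactly when $L>2$. That observation is the starting point of Theorem 1.

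To treat discrete steps with ReLU activations, we view normalized iterates as an Euler scheme for a differential inclusion, as in Schechtman & Schreuder (2025). We combine this with a stability argument in the spirit of Josz & Lai (2024). The approximate conservation of the norm difference between layers, which underlies Theorem 2, is due to Arora et al. (2018) and Du et al. (2018). We know of no earlier result showing probability-zero convergence of REINFORCE for an expressive network, or a classification of its convergence by depth.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for standard basis vectors, and $\sigma(x)=1/(1+e^{-x})$.

### 3.1 Policy Gradient with Softmax Policies

Parameters $\theta$ assign logits $z(\theta;s)$ to each state $s$, and the policy is $\pi_\theta(\cdot|s)=\mathrm{softmax}(z(\theta;s))$. An episode ends with a reward in $[0,1]$, whose expectation is $J(\theta)$. REINFORCE with learning rate $\eta>0$ plays one episode, observes its reward $R_t$, and sets
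$$\theta_{t+1}=\theta_t+\eta R_t\sum_{(s,a)\text{ in the episode}}\nabla\log\pi_{\theta_t}(a|s).$$

A *bandit* has one state and $K\ge2$ arms. Its rewards are drawn independently given the arms played, with means $r(1),\dots,r(K)$. We write $\pi_t$ for $\pi_{\theta_t}$.

### 3.2 Neural Policies

A *fully connected network* of depth $L$ computes
$$z(\theta;s)=W_L\,\phi(W_{L-1}\cdots\phi(W_1e_s)).$$
The activation $\phi$ is the identity or ReLU, with the convention $\mathrm{ReLU}'(0)=0$. Depth one is the tabular policy. At any depth, every table of logits is expressible once each hidden width is at least the number of states.

Theorem 1 covers a larger class. Call a locally Lipschitz semialgebraic function $f$ an *$L$-homogeneous network* if $f(c\theta)=c^Lf(\theta)$ for all $c>0$, and the gradients used in training lie in a semialgebraic set-valued map $D$ with the following properties.

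- **(a)** $D$ is locally bounded and has a closed graph. Its values are non-empty, compact and convex, and $D(c\theta)=c^{L-1}D(\theta)$ for $c>0$.
- **(b)** Along any absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}f(\theta(t))=\langle d,\dot\theta(t)\rangle$ for all $d\in D(\theta(t))$.

A logit difference of any bias-free linear or ReLU network with $L$ layers qualifies, whether fully connected or convolutional. One takes $D(\theta)$ to be the convex hull of the outputs of backpropagation, with each $\mathrm{ReLU}'(0)$ ranging over $[0,1]$. Property (b) is then the conservativity of backpropagation (Bolte & Pauwels, 2021).

### 3.3 Quantifying Exploration

**Definition 1.** On a bandit, a run *commits* to arm $a$ if it plays other arms only finitely often.

**Definition 2.** The *lock* of length $H$ with code $y\in\{+,-\}^H$ has states $0,\dots,H$ and actions $+,-$. Episodes start at state $0$, where $+$ ends the episode with reward $1/2$ and $-$ leads to state $1$. At state $s\ge1$, action $y_s$ advances and the other action ends the episode with reward $0$. Advancing from state $H$ collects the *prize*, a reward of $1$. In the *empty lock*, every episode that starts with $-$ has reward $0$. The *exploration count* $\mathcal N$ is the number of episodes that start with $-$ in an infinite run on the empty lock.

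Every lock with a prize has optimal return $1$.

## 4 Analysis of Exploration

### 4.1 Intuition: Exploration Depends on Depth

The following calculation is a heuristic and is not used in the proofs. Suppose one action leads by a logit margin $m$, so that the policy deviates from it with probability about $e^{-m}$. A network of depth $L$ attains this margin with weights of norm about $m^{1/L}$, and its squared gradient norm is then about $m^{2-2/L}$.

Each rewarded play of the leading action therefore raises $m$ by about $\eta e^{-m}m^{2-2/L}$. The expected number of deviations during the climb is about
$$\int^\infty\frac{dm}{\eta\, m^{2-2/L}},$$
which is infinite only if $L\le2$.

A single rewarded deviation changes $m$ by a fraction of about $\eta m^{1-2/L}$, which vanishes only if $L<2$. Convergence to the optimum needs deviations to be both endless and eventually harmless. Only depth one provides both.

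### 4.2 Optimality Requires Exploration

The next lemma is a counterpart, for sampled episodes, of Proposition 1 of Razin et al. (2024). It says that training cannot respond to what it never encounters.

**Lemma 1.** *Fix any parameterization and initialization. The runs on all locks of length $H$ can be coupled with the run on the empty lock so that each has the same iterates as the latter until it collects its prize. Under this coupling, at most $\mathcal N$ of the $2^H$ runs ever collect their prize.*

*Proof.* In each episode of the empty-lock run, draw an action at every state from the current policy. Feed these actions to every run that has not yet collected its prize. Episodes starting with $+$ yield the same update in all these runs, and episodes with reward zero yield no update. An episode starting with $-$ matches exactly one code. ∎

### 4.3 Exploration Ends at Depth Three

Up to depth two, exploration never stops.

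**Proposition 1.** *Suppose the logits are continuous in $\theta$ and their Jacobian has norm at most $C(1+\|\theta\|)$, as holds for fully connected networks with $L\le2$. Then for every bandit, initialization and learning rate, commitment has probability zero. In particular, $\mathcal N=\infty$ almost surely.*

*Proof sketch (proof in Appendix A.1).* Commitment makes the deviation probabilities summable. This keeps the weights bounded, which in turn keeps those probabilities away from zero. ∎

One more layer reverses the conclusion. In the next theorem, $\theta$ comprises the parameters on which the logits of state $0$ depend. The logits of the other states may depend on $\theta$, and on further parameters, in any way.

**Theorem 1.** *Let $f(\theta)=z_+(\theta;0)-z_-(\theta;0)$ be an $L$-homogeneous network with $L\ge3$, and suppose that $f(\theta_0)>0$. There is $\eta_0>0$, depending only on $f$ and $\theta_0$, such that for all $\eta\le\eta_0$,*
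$$\mathbb E[\mathcal N]\le B:=\frac{16\|\theta_0\|^2}{\eta L f(\theta_0)}.$$
*Consequently, for every $\delta\in(0,1)$ and $H\ge\log_2(B/\delta)$, there is a lock of length $H$ on which, with probability at least $1-\delta$, REINFORCE never collects the prize and $J(\theta_t)\to1/2$.*

*Proof sketch (proof in Appendix A.2).* On the empty lock, the non-zero updates are steps of gradient descent on the logistic loss of a single example. We show that the normalized margin $f(\theta)/\|\theta\|^L$ never falls below half its initial value. Each update then lowers $1/\|\theta\|$ in proportion to the probability of exploring, and this bound telescopes. Lemma 1 gives the second claim. ∎

**Remark 1.** If $f(\theta_0)<0$, exchange the roles of the two actions at state $0$. Hence every initialization with $f(\theta_0)\ne0$ is defeated by some lock.

With positive probability, failure already occurs in bandits, at every learning rate.

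**Proposition 2.** *Consider a fully connected network of depth $L\ge3$ and any widths, initialized with independent non-degenerate Gaussian weights. For every $\eta>0$, every bandit, and every arm $a$ with $r(a)>0$, REINFORCE commits to $a$ with positive probability. On that event, $\pi_t(a)\to1$ almost surely.*

*Proof sketch (proof in Appendix A.3).* There is an open orthant of weights in which playing $a$ increases the magnitude of every weight. The telescoping argument then applies to the smallest positive weight. ∎

### 4.4 Exploration Without Convergence at Depth Two

Proposition 1 might suggest that one hidden layer is harmless. In terms of convergence, it is the worst case.

**Theorem 2.** *Consider a bandit with $K\ge3$ arms, positive mean rewards, and a unique best arm $a^*$. For a linear or ReLU network of depth two, with any width, any initialization, and any $\eta\in(0,1/2]$,*
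$$\Pr\big(\pi_t(a^*)\to1\big)=0 .$$

*Proof sketch (proof in Appendix A.4).* We measure the margin of $a^*$ relative to the squared norm of the hidden layer. A rewarded play of the runner-up lowers this relative margin by a fixed amount, provided it is bounded away from a critical value from below. With three or more arms, balanced layers force it below that value. A bounded submartingale shows that if the margin diverges, the hidden layer holds a constant share of the total norm infinitely often. From each such time, with probability bounded below, the layers rebalance and a bounded number of deviations erases the margin. ∎

The requirement of three arms cannot be dropped.

**Proposition 3.** *Let $K=2$ and $\Delta=r(1)-r(2)>0$. For a linear network of depth two, $\eta\le\Delta/4$, and almost every initialization, $\pi_t(1)\to1$ almost surely.*

*Proof sketch (proof in Appendix A.5).* With two arms the updates commute. The margin is a difference of two squared norms, one growing and one shrinking. ∎

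Mei et al. (2024) proved that on a bandit with bounded rewards and distinct means, tabular REINFORCE with any constant learning rate satisfies $\pi_t(a^*)\to1$ almost surely. We combine this with Theorem 2, and with Proposition 2 applied to the best arm and to another arm. The result is a complete classification.

**Corollary 1.** *Take a bandit with $K\ge3$ distinct positive means, a learning rate $\eta\le1/2$, and a fully connected network of any widths with Gaussian initialization. Then*
$$\Pr\big(\pi_t(a^*)\to1\big)\ \begin{cases}=1,&L=1,\\=0,&L=2,\\\in(0,1),&L\ge3.\end{cases}$$

### 4.5 Failure with Exact Gradients in a Typical Setting

One could hope that removing the sampling noise restores global convergence. We therefore turn to gradient flow, $\dot\theta=\nabla J(\theta)$. For ReLU networks we allow any absolutely continuous solution, with $\mathrm{ReLU}'(0)$ taking any values in $[0,1]$. We initialize at the mean-field scale.

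**Theorem 3.** *Fix $H\ge40$ and the lock with code $(-,\dots,-)$.*

1. *For the tabular policy, gradient flow satisfies $J(\theta(t))\to1$ from every initialization.*
2. *For a two-layer ReLU network of width $n$ with independent $N(0,1/n)$ weights, with probability tending to one as $n\to\infty$, every gradient flow satisfies $J(\theta(t))\le1/2$ for all $t\ge0$.*

*Proof sketch (proof in Appendix A.6).* The first-layer column of a state moves only in proportion to how often that state is visited. Meanwhile, the shared output layer extrapolates the preference for $+$ from state $0$ to all other states. This lowers the probability of the prize so quickly that the total movement of the other columns, over infinite time, is negligible. ∎

**Limitations.**

1. The results concern limits. For small $\eta$, the losses of margin behind Theorem 2 may occur extremely late.
2. Theorems 1 and 2 treat REINFORCE with a constant learning rate, non-negative rewards and no baseline. Theorem 3 is unaffected by baselines, but covers one depth and one initialization scale.
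3. The threshold $\eta_0$ is not explicit, and the probability in Proposition 2 may be very small.
4. Biases and normalization layers are not covered, and we report no experiments.

## 5 Conclusion

Tabular policy gradient explores just enough to reach an optimal policy. By counting exploration over the whole of training, we showed that this property is lost once hidden layers are added, even when they leave the policy class unchanged. At depth two exploration continues but prevents convergence, and at greater depth it can end for good. With exact gradients, extrapolation across states can suppress it permanently.

Three questions remain for future work. The first is how baselines alter the classification. The second is where networks with normalization layers fall within it. The third is how little regularization suffices to restore global convergence at every depth.

## A Deferred Proofs

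**Additional notation.** Let $\mathcal F_t$ be the history before episode $t$. On a bandit, playing arm $a$ with reward $R$ moves $\theta$ by $\eta(\partial z/\partial\theta)^\top g$, where
$$g=R(e_a-\pi),\qquad\|g\|\le\sqrt2\,R\,(1-\pi(a)).$$

The *$a$-forced run* plays $a$ at every step, with fresh rewards. In it we write $h_t=1-\pi_t(a)$. Given the forced run, the true run can be generated by deviating at step $t$ with probability $h_t$, until its first deviation. Hence, for any stopping time $\tau\le\infty$ of the forced run,
$$\Pr(\text{no deviation before }\tau)=\mathbb E\prod_{t<\tau}(1-h_t),\qquad \mathbb E\sum_{t<\tau}R_th_t=r(a)\,\mathbb E\sum_{t<\tau}h_t.\tag{1}$$

We use three standard almost-sure facts (Williams, 1991).

- **Conditional Borel–Cantelli.** Events $A_t\in\mathcal F_{t+1}$ occur finitely often if and only if $\sum_t\Pr(A_t|\mathcal F_t)<\infty$.
- **Lévy's zero–one law.** For any event $A$ determined by the run, $\Pr(A|\mathcal F_t)\to\mathbf 1_A$.
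- **Martingale strong law.** A square-integrable martingale $M$ with predictable variation $\langle M\rangle$ converges where $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_t)$ elsewhere.

### A.1 Proof of Proposition 1

Consider any trajectory that plays $a$ from some time on, and let $h_t=1-\pi_t(a)$. From that time,
$$1+\|\theta_{t+1}\|\le(1+\|\theta_t\|)(1+\sqrt2\,C\eta h_t).$$
If $\sum_th_t$ were finite, $\theta_t$ would be bounded. Then $h_t$ would be bounded away from zero, a contradiction. Thus
$$\sum_th_t=\infty\quad\text{on every trajectory that eventually plays only }a.\tag{2}$$
By conditional Borel–Cantelli, these trajectories have probability zero. The empty lock acts as a two-armed bandit with rewards $1/2$ and $0$, so $\mathcal N=\infty$ almost surely. ∎

### A.2 Proof of Theorem 1

Applying (b) to the curve $c\mapsto c\theta$ and using (a) gives Euler's identity: $\langle d,\theta\rangle=Lf(\theta)$ for all $d\in D(\theta)$.

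**Lemma 2.** *For every $\gamma>0$ there is $\alpha_*>0$ with the following property. Let $x_0$ be a unit vector with $f(x_0)=2\gamma$, and let*
$$x_{k+1}=\frac{x_k+\alpha_kd_k}{\|x_k+\alpha_kd_k\|},\qquad d_k\in D(x_k),\quad0<\alpha_k\le\alpha_*,$$
*be a finite or infinite sequence. Then $f(x_k)\ge\gamma$ throughout.*

*Proof.* Let $Z$ be the set of unit vectors $x$ with $Lf(x)x\in D(x)$. It is semialgebraic, so it has finitely many components, each connected by continuous piecewise $C^1$ paths (Bochnak et al., 1998). Along such a path, (b) gives $\frac d{dt}f(x)=Lf(x)\langle x,\dot x\rangle=0$. So $f(Z)$ is finite, and we can choose an interval $I=[c,c+3\epsilon]\subset(\gamma,2\gamma)$ disjoint from it.

By compactness and (a), there is $\kappa>0$ such that $\|d-Lf(x)x\|\ge\kappa$ whenever $\|x\|=1$, $f(x)\in I$ and $d\in D(x)$. Let $\Lambda$ bound both the norm of $D$ and the Lipschitz constant of $f$ on the unit sphere. Then $|f(x_{k+1})-f(x_k)|\le2\Lambda^2\alpha_k$. Put $T=\epsilon/(8\Lambda^2)$. For an index $k$, let $k'$ be the first index with $\sum_{k\le i<k'}\alpha_i\ge T$, if there is one.

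We claim that for small enough $\alpha_*\le\min\{T,1/(2\Lambda)\}$,
$$f(x_k)\in[c+\epsilon,c+2\epsilon]\ \Longrightarrow\ f(x_{k'})\ge f(x_k).$$
Suppose not, and take violating segments whose largest steps tend to zero. Their increments are $\alpha_i(d_i-Lf(x_i)x_i)+O(\alpha_i^2)$. Their linear interpolations are therefore equi-Lipschitz, and a subsequence converges uniformly on $[0,T]$.

Uniform limits of Euler polygons for a bounded set-valued map with closed graph and convex values solve the associated inclusion (Aubin & Cellina, 1984). So the limit lies on the sphere and satisfies $\dot x\in D(x)-Lf(x)x$. It also has $f(x(t))\in I$ throughout and $f(x(T))\le f(x(0))$. However, (b) and Euler's identity give, almost everywhere,
$$\tfrac d{dt}f(x)=\langle d,\,d-Lf(x)x\rangle=\|d-Lf(x)x\|^2\ge\kappa^2 .$$
This contradiction proves the claim.

Call $k$ *safe* if $f(x_k)\ge c+\epsilon$. Index $0$ is safe. If $f(x_k)>c+2\epsilon$, then $k+1$ is safe. For any other safe $k$, the value of $f$ drops by at most $4\Lambda^2T=\epsilon/2$ up to index $k'$, or up to the end of the sequence if $k'$ does not exist. By the claim, $k'$ is safe. Hence $f(x_k)\ge c>\gamma$ for all $k$. ∎

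On the empty lock, only episodes starting with $+$ change the parameters. Index the iterates by the number $k$ of such episodes, and put $h_k=\sigma(-f(\theta_k))$. Then
$$\theta_{k+1}\in\theta_k+\delta_kD(\theta_k),\qquad\delta_k=\eta h_k/2 .$$

Let $\rho_k=\|\theta_k\|$ and $\gamma=f(\theta_0)/(2\rho_0^L)$. The vectors $x_k=\theta_k/\rho_k$ follow the recursion of Lemma 2 with $\alpha_k=\delta_k\rho_k^{L-2}$. Choose $\eta_0$ so that
$$\eta_0\sup_{\rho>0}\rho^{L-2}e^{-\gamma\rho^L}\le\min\{\alpha_*,1/(L\gamma)\}.$$
Then $f(x_k)\ge\gamma$ implies $\alpha_k\le\min\{\alpha_*,1/(L\gamma)\}$. By induction and Lemma 2, both inequalities hold for all $k$.

Euler's identity gives $\rho_{k+1}\ge\langle\theta_{k+1},x_k\rangle\ge\rho_k(1+L\gamma\alpha_k)$. In particular $\rho_k\ge\rho_0$. Since $L\ge3$,
$$\frac1{\rho_k}-\frac1{\rho_{k+1}}\ge\frac{L\gamma\alpha_k}{2\rho_k}\ge\frac{L\gamma\rho_0^{L-3}}2\,\delta_k .$$
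Summing over $k$ yields $\sum_kh_k\le8\rho_0^2/(\eta Lf(\theta_0))=B/2$.

The number of exploratory episodes played at $\theta_k$ is geometric with mean $h_k/(1-h_k)$. This is at most $2h_k$, because $f(\theta_k)>0$. Thus $\mathbb E[\mathcal N]\le B$.

By Lemma 1, for some code the prize is ever collected with probability at most $B/2^H\le\delta$. When it is not collected, the iterates are those of the empty lock. There $h_k\to0$, so $J\to1/2$. ∎

### A.3 Proof of Proposition 2

Let $O$ be the open set on which all entries of $W_1,\dots,W_{L-1}$ and of row $a$ of $W_L$ are positive, and all other entries of $W_L$ are negative. The initialization lies in $O$ with positive probability. On $O$ all hidden pre-activations are positive, so the network is linear. Let $\omega$ be its smallest positive weight.

In the $a$-forced run, $g_a=Rh\ge0$ and $g_b\le0$ for $b\ne a$. The negative rows of $W_L$ therefore do not increase. Also, $W_L^\top g$ is entrywise at least $Rh$ times row $a$. Each positive weight lies on at least one input-to-output path, so it grows by at least $\eta Rh\,\omega^{L-1}$. Hence $O$ is invariant, and
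$$\omega_{t+1}\ge\omega_t(1+\alpha_t),\qquad\alpha_t=\eta R_th_t\,\omega_t^{L-2}.$$

Since $z_a\ge\omega^L$ and $z_b\le0$, we have $h_t\le Ke^{-\omega_t^L}$, and so $\alpha_t\le\eta K$. It follows that
$$\frac1{\omega_t}-\frac1{\omega_{t+1}}\ge\frac{\alpha_t}{\omega_t(1+\alpha_t)}\ge\frac{\eta R_th_t\,\omega_0^{L-3}}{1+\eta K}.$$
Thus $\sum_tR_th_t$ is bounded by a constant depending on $\omega_0$. By (1), $\sum_th_t<\infty$ almost surely, and the true run never deviates with positive probability. On the event of commitment, conditional Borel–Cantelli gives $\pi_t(a)\to1$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Proof Outline

We first treat linear networks, $z=Ww$, where $w=W_1e_1$. One step reads
$$W^+=W+\eta gw^\top,\qquad w^+=w+\eta W^\top g.$$
Let $a^*=1$, $r_0=\min_ar(a)>0$, and $\Delta=r(1)-\max_{b\ne1}r(b)$. Define
$$m_b=z_1-z_b,\qquad m=\min_{b\ne1}m_b,\qquad h=1-\pi(1),$$
$$S=\|W\|^2+\|w\|^2,\qquad u=\frac{\|w\|^2}S,\qquad X=\frac m{\sqrt2\|w\|^2}.$$
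We use $u$ and $X$ only when $w\neq0$, which holds whenever $m>0$. Note that $h\le Ke^{-m}$, and that $\pi_t(1)\to1$ if and only if $m_t\to\infty$.

The *runner-up* is an arm $b$ with $m_b=m$. It satisfies $\pi(b)\ge h/K$. A *kick* is a play of the runner-up with reward $R\ge r_0/2$. Rewards lie in $[0,1]$ and have mean at least $r_0$, so
$$\Pr(\text{kick}\mid\mathcal F_t)\ge\frac{r_0}{2K}\,h_t.\tag{3}$$

Lemma 3 shows that if $m_t\to\infty$, then $u_t$ exceeds a constant infinitely often. Lemma 4 shows that from such a time $X$ can be brought to $0.95$ or below. Lemma 5 shows that kicks then drive $X$ to zero. Constants $c,C>0$ depend only on $\eta,K,r_0,\Delta$, and may change from line to line.

#### A.4.2 Preliminary Identities

Put $\xi=\langle g,z\rangle$. Expanding the squares gives
$$\|w^+\|^2=\|w\|^2+2\eta\xi+\eta^2\|W^\top g\|^2,\qquad\|W^+\|^2=\|W\|^2+2\eta\xi+\eta^2\|g\|^2\|w\|^2.$$
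Therefore
$$u^+-u=\frac{2\eta(1-2u)\xi+\eta^2(1-u)\|W^\top g\|^2-\eta^2u\|g\|^2\|w\|^2}{S^+}.\tag{4}$$
A step moves $(W,w)$ by at most $\eta\|g\|\sqrt S$, and $\eta\|g\|\le1/\sqrt2$. Hence
$$S/12\le S^+\le3S.\tag{5}$$

Finally, $m$ is at most the average of the $m_b$. So $m\le\sqrt{K/(K-1)}\,\|z\|\le\sqrt{3/2}\,\|W\|\|w\|$, that is, $X\le\frac{\sqrt3}2\|W\|/\|w\|$. Consequently
$$X>0.95\ \Longrightarrow\ u<0.46.\tag{6}$$
This is the only place where $K\ge3$ is used.

#### A.4.3 The Hidden Layer Keeps a Share of the Norm

**Lemma 3.** *There is $u_0>0$ such that, almost surely on $\{m_t\to\infty\}$, we have $u_t>u_0$ infinitely often.*

*Proof.* Fix $m_0>0$ with $Ke^{-m_0}\le\Delta/2$. Consider a step at which $m\ge m_0$ and $u\le1/4$. Expectations and probabilities below are conditional on the current parameters. Let
$$\Gamma=\sum_{b\ne1}\pi(b)m_b,\qquad V=\mathbb E\|W^\top g\|^2,\qquad Y=\Gamma+V+h\|w\|^2.$$
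With $\bar r=\sum_a\pi(a)r(a)\ge r(1)-h$, direct computation gives
$$\mathbb E\xi=\sum_{b\ne1}\pi(b)(\bar r-r(b))m_b\ge\tfrac\Delta2\Gamma,\qquad\mathbb E|\xi|\le2\Gamma,\qquad\mathbb E\|g\|^2\le1-\|\pi\|^2\le2h.$$
In particular, $\mathbb E|S^+-S|\le CY$.

Also $|\xi|\le\sqrt{2u}\,S$. By (5), this gives $|\xi S/S^+-\xi|\le12\sqrt{2u}\,|S^+-S|$. Substituting into (4),
$$S\,\mathbb E[u^+-u]\ge\tfrac{\eta\Delta}2\Gamma+\tfrac{\eta^2}4V-C\sqrt u\,Y.\tag{7}$$

Let $\zeta=\eta r_0/16$, and call the step *fragile* if $V\le\zeta^2r_0^2h\|w\|^2/K$. For $a$ equal to $1$ or to the runner-up $b$, we have $V\ge\frac hKr_0^2\|W^\top(e_a-\pi)\|^2$. At a fragile step, both vectors $W^\top(e_a-\pi)$ thus have norm at most $\zeta\|w\|$.

Suppose a kick occurs at a fragile step, and put $d=e_1-e_b$. Then $\|W^\top d\|\le2\zeta\|w\|$, $\|W^\top g\|\le\zeta\|w\|$ and $\langle d,g\rangle\le-r_0/2$. Hence
$$m_b^+=\big\langle W^\top d+\eta\langle d,g\rangle w,\ w+\eta W^\top g\big\rangle\le\Big(2\zeta(1+\zeta)-\tfrac{\eta r_0}2(1-\zeta)\Big)\|w\|^2\le0 .$$
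By (3), $h\le C\Pr(m^+\le0)$ at fragile steps. At all other steps, $h\|w\|^2\le CV$. In both cases
$$Y\le C(\Gamma+V)+CS\Pr(m^+\le0).$$
Together with (7), this shows that there is $u_0\in(0,1/4]$ such that, whenever $m\ge m_0$ and $u\le u_0$,
$$\mathbb E[u^+-u]\ge c\,\frac{\mathbb E|S^+-S|}S-C\Pr(m^+\le0).\tag{8}$$

Fix $T$, and let $\tau$ be the first $t\ge T$ with $m_t<m_0$ or $u_t>u_0$. Sum (8) over $T\le t<\min\{\tau,T'\}$, take expectations, and let $T'\to\infty$. We have $u\in[0,1]$, and the event $m_{t+1}\le0$ occurs at most once in this range. Hence
$$\mathbb E\sum_{T\le t<\tau}\frac{|S_{t+1}-S_t|}{S_t}\le\frac{1+C}c.$$
On $\{\tau=\infty\}$, therefore, $S_t$ is almost surely bounded, and so is $m_t\le S_t$. A union over $T$ finishes the proof. ∎

#### A.4.4 The Margin Is Lost with Probability Bounded Below

Below, $m_1>0$ is a threshold that is fixed at the end.

**Lemma 4.** *Suppose $Ke^{-m_1}\le0.1$. There is $p_0>0$ such that, from any parameters with $u\ge u_0$, the run reaches one of the following with probability at least $p_0$: parameters with $m<m_1$, or parameters with $u\ge u_0$ and $X\le0.95$.*

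*Proof.* In the $1$-forced run, let $\tau$ be the first time at which $m<m_1$ or $X\le0.95$. Before $\tau$,
$$\xi\ge Rhm\ge0.95\sqrt2\,Rh\|w\|^2,\qquad\|g\|^2\le2R^2h^2.$$
By (4), (5) and (6),
$$u^+-u\ge\frac{\eta Rh(0.21-h)\|w\|^2}{S^+}\ge\frac{\eta Rh\,u}{30}.$$
Thus $u$ does not decrease, and $\sum_{t<\tau}R_th_t\le30/(\eta u_0)$. By (1), $\mathbb E\sum_{t<\tau}h_t\le30/(\eta u_0r_0)$. By (2), $\tau$ is then finite almost surely.

Since $1-h\ge e^{-2h}$ for $h\le0.1$, Jensen's inequality and (1) show that the true run does not deviate before $\tau$ with probability at least $\exp(-60/(\eta u_0r_0))$. ∎

**Lemma 5.** *Let $\kappa_0=\eta r_0/\sqrt2$. For each $\bar u>0$ there is $p(\bar u)>0$ such that the following holds for all sufficiently large $m_1$. From any parameters with $m\ge m_1$, $u\ge\bar u$ and $X\le0.95$, the run reaches one of the following with probability at least $p(\bar u)$: parameters with $m<m_1$, or parameters with $u\ge\bar u/50$ at which $X$ is smaller by at least $\kappa_0/20$.*

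*Proof.* The functions $u$, $X$ and $m/S$ are invariant to scaling $(W,w)$, and are locally Lipschitz where $w\ne0$. So on $\{u\ge\bar u/100\}$, a perturbation of $(W,w)$ of small relative size $\epsilon$ changes each of them by $O(\epsilon)$, with a constant depending only on $\bar u$.

*Waiting for a kick.* In the $1$-forced run, let $\tau$ be the first $t$ with $m_t<m_1$ or $\sum_{s<t}h_s\ge\epsilon$. It is finite by (2). Before $\tau$, the parameters have moved by a relative amount of at most $e^\epsilon-1$. Choose $\epsilon$, depending on $\bar u$ and $\kappa_0$, so that their values $u',X'$ satisfy
$$u'\ge0.9\bar u,\qquad0<X'\le X+\kappa_0/100\le0.954.$$

With probability at least $1-e^{-\epsilon}$, the true run either deviates before $\tau$ or reaches $m<m_1$. By (3), a deviation is a kick with conditional probability at least $r_0/(2K)$. Set $p(\bar u)=\frac{r_0}{2K}(1-e^{-\epsilon})$. It remains to analyze a kick from such parameters, which we again denote by $(W,w)$.

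*An idealized kick.* First replace $g=R(e_b-\pi)$ by $R(e_b-e_1)$. Put
$$v=W^\top(e_1-e_b)/\sqrt2,\qquad\kappa=\sqrt2\,\eta R\in[\kappa_0,1/\sqrt2].$$
Then $\langle v,w\rangle=X'\|w\|^2$, and the step is $v^+=v-\kappa w$, $w^+=w-\kappa v$. Since $\|v\|\ge X'\|w\|$,
$$\frac{m_b^+}{\sqrt2}=\langle v^+,w^+\rangle\le(X'-\kappa)(1-\kappa X')\|w\|^2,\qquad\|w^+\|^2\ge(1-\kappa X')^2\|w\|^2 .$$
The second inequality and (5) give $u^+\ge u'/36\ge\bar u/40$. There are two cases.

- If $X'\le\kappa_0/2$, the first inequality gives $m^+/S^+\le-c\bar u$.
- If $X'>\kappa_0/2$, then
$$X^+\le\max\Big\{0,\frac{X'-\kappa}{1-\kappa X'}\Big\}\le\max\{0,\ X'-\kappa(1-X'^2)\}\le X'-0.08\kappa_0 .$$

*The true kick.* The true $g$ differs from the idealized one by at most $\sqrt2h$. The resulting parameters therefore differ by a relative amount $O(Ke^{-m_1})$. For large $m_1$, the first case still gives $m^+<0$. The second gives $u^+\ge\bar u/50$ and $X^+\le X'-0.07\kappa_0\le X-\kappa_0/20$. ∎

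#### A.4.5 Concluding the Proof

Let $k=\lceil20/\kappa_0\rceil$. Apply Lemma 4, and then Lemma 5 successively with $\bar u=u_0/50^j$ for $j=0,\dots,k-1$. Take $m_1$ large enough for all of these applications.

While $m\ge m_1$ we have $X>0$, so $k$ reductions by $\kappa_0/20$ are impossible. By the strong Markov property, there is $p>0$ such that from any parameters with $u\ge u_0$, the run reaches $m<m_1$ with probability at least $p$.

Let $A_T=\{m_t\ge m_1\text{ for all }t\ge T\}$. Whenever $t\ge T$ and $u_t>u_0$, we have $\Pr(A_T|\mathcal F_t)\le1-p$. By Lévy's law, almost surely on $A_T$ this happens only finitely often. The event $\{m_t\to\infty\}$ is contained in $\bigcup_TA_T$, so Lemma 3 forces it to have probability zero.

Now consider ReLU. A hidden unit with $w_j\le0$ contributes nothing to the logits and is never updated again. The set of active units therefore only shrinks, and is eventually constant. Fix a time $T$ and a set $U$. On the event that the active set equals $U$ from time $T$ on, the run coincides with that of the linear network on $U$, started at time $T$ with the same randomness. If $U$ is empty, the policy is uniform. In either case, convergence to $a^*$ on this event has probability zero. A countable union over $(T,U)$ completes the proof. ∎

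### A.5 Proof of Proposition 3

Let $v=W^\top(e_1-e_2)/\sqrt2$ and $\beta_t=\sqrt2R_t(\mathbf 1\{a_t=1\}-\pi_t(1))$, where $a_t$ is the arm played. A step multiplies $v+w$ by $1+\eta\beta_t$ and $v-w$ by $1-\eta\beta_t$. The margin is
$$z_1-z_2=\tfrac{\sqrt2}4\big(\|v+w\|^2-\|v-w\|^2\big).$$
For almost every initialization, both vectors are non-zero.

Put $\nu_t=\pi_t(1)\pi_t(2)$. Conditionally on $\mathcal F_t$, we have $\mathbb E\beta_t=\sqrt2\Delta\nu_t$ and $\mathbb E\beta_t^2\le2\nu_t$. Recall that $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. So $\log\|v+w\|$ has conditional drift at least $\eta\Delta\nu_t/2$, and $\log\|v-w\|$ has conditional drift at most $-\eta\Delta\nu_t$. Both drifts and both conditional variances are $O(\nu_t)$.

If $\sum_t\nu_t<\infty$, both logarithms converge by the martingale strong law. The margin is then bounded, so $\nu_t$ is bounded away from zero, a contradiction. Hence $\sum_t\nu_t=\infty$ almost surely. The strong law now gives $\|v+w\|\to\infty$ and $\|v-w\|\to0$. ∎

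### A.6 Proof of Theorem 3

Let $f_s=z_+(\theta;s)-z_-(\theta;s)$ and $Q=\prod_{s=1}^H\sigma(-f_s)$. Then $J=\frac12\sigma(f_0)+\sigma(-f_0)Q$. Its derivatives $c_s=\partial J/\partial f_s$ are
$$c_0=\sigma(f_0)\sigma(-f_0)(\tfrac12-Q),\qquad c_s=-\sigma(-f_0)\,Q\,\sigma(f_s)\quad(s\ge1).$$

**Tabular policy.** Here $\dot f_s=2c_s$, so $Q$ is non-decreasing. We must have $\int_0^\infty\sigma(-f_0)\,dt=\infty$. Otherwise $|\dot f_0|\le\sigma(-f_0)$ would make $f_0$ bounded, and the integral would diverge after all.

For $s\ge1$, the inequality $\dot f_s\le-2Q(0)\sigma(-f_0)\sigma(f_s)$ then forces $f_s\to-\infty$. So $Q\to1$. Eventually $\dot f_0\le-\frac12\sigma(f_0)\sigma(-f_0)$, which gives $f_0\to-\infty$ and $J\to1$.

**ReLU network.** Let $w_s=W_1e_s$, and let $v$ be the difference of the two rows of $W_2$ divided by $\sqrt2$. Then $f_s=\sqrt2\langle v,\phi(w_s)\rangle$, and the flow is
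$$\dot v=\sqrt2\sum_{s=0}^Hc_s\phi(w_s),\qquad\dot w_s=\sqrt2\,c_sD_sv.$$
Here $D_s$ is the diagonal matrix of ReLU derivatives at $w_s$. The derivative of a coordinate vanishes almost everywhere on the set of times where that coordinate is zero. So the chain rule holds almost everywhere, and $J$ is non-decreasing.

Let $q=0.003$ and $\epsilon=q/64$. A standard Gaussian exceeds $1$ with probability greater than $0.158$, and $0.158^3>q$. By the law of large numbers, with probability tending to one, the initialization satisfies the following for all $s$:

- $\|v\|\le2$, $\|w_s\|\le2$, and $|\langle v,\phi(w_s)\rangle|\le\epsilon$.
- The set $G_s=\{j:\ v_j,\,w_{0j},\,w_{sj}\ge n^{-1/2}\}$ has at least $qn$ elements.

Fix such an initialization. Consider the maximal initial time interval on which
$$Q\le\tfrac18,\qquad\|E\|\le\epsilon,\qquad\|w_s-w_s(0)\|\le\epsilon\quad(s\ge1),\tag{9}$$
where $E(t)=\sqrt2\int_0^t\sum_{s\ge1}|c_s|\phi(w_s)\,dt'$. The coordinates of $E$ are non-negative and non-decreasing. The conditions hold strictly at $t=0$. We show that they remain strict on the whole interval, which by continuity is then $[0,\infty)$.

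On this interval, $0.24\le J(0)\le J\le\frac12\sigma(f_0)+\frac18$. So $\sigma(f_0)\ge1/5$ and $c_0>0$. Change time by $d\tau=\sqrt2c_0\,dt$, and put $\beta_s=|c_s|/c_0\le20Q$. Then
$$v(\tau)=v(0)+\int_0^\tau\phi(w_0)\,d\tau'-E(\tau),\qquad\frac{dw_0}{d\tau}=D_0v,\qquad\frac{dw_s}{d\tau}=-\beta_sD_sv.$$
Grönwall's inequality gives $\|v\|+\|w_0\|\le5e^\tau$.

Fix $\tau$ and $s\ge1$. At most $4\epsilon^2n\le qn/2$ coordinates have $E_j(\tau)>1/(2\sqrt n)$. Take any $j\in G_s$ outside this set. Up to time $\tau$, both $v_j$ and $w_{0j}$ stay positive, and their minimum $\mu_j$ satisfies
$$\mu_j(\tau')\ge\frac1{2\sqrt n}+\int_0^{\tau'}\mu_j .$$
Hence $w_{0j}(\tau')\ge e^{\tau'}/(2\sqrt n)$.

At least $qn/2$ such coordinates exist, and the other coordinates contribute non-negatively to $\langle\int\phi(w_0),\phi(w_s(0))\rangle$. Therefore
$$\langle v(\tau),\phi(w_s(0))\rangle\ge-\epsilon+\tfrac q4(e^\tau-1)-2\epsilon .$$
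Replacing $w_s(0)$ by $w_s(\tau)$ costs at most $5\epsilon e^\tau$. So
$$\frac{f_s}{\sqrt2}\ge\tfrac q4(e^\tau-1)-8\epsilon e^\tau=\tfrac q8(e^\tau-2).$$
Using $\sigma(-x)\le\frac12e^{-x/2}$, we obtain
$$Q\le0.51^H\exp(-qe^\tau/16),\qquad\int Q\,e^\tau\,d\tau\le\frac{16}q\,0.51^H.$$
Since $\|v\|\le5e^\tau$ and $\|w_s\|\le3$ for $s\ge1$, it follows that
$$\|w_s-w_s(0)\|\le\frac{1600}q\,0.51^H,\qquad\|E\|\le\frac{960H}q\,0.51^H .$$
For $H\ge40$, both bounds are below $3\cdot10^{-5}<\epsilon$, and $Q<1/8$. Thus (9) holds for all time. As $J$ is a convex combination of $1/2$ and $Q$, it never exceeds $1/2$. ∎
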